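# Monotone schemes of arbitrary order across smooth free boundaries in impulse and singular control

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the numerical solution of two uniformly elliptic free boundary problems:
$$\max\big(F[u],\ \mathbb Mu-u\big)=0, \tag{1}$$
where $F$ is a Bellman operator and $\mathbb M$ is an intervention operator or a fixed obstacle, and
$$\max\big(F[u],\ \mathcal H(x,\nabla u)\big)=0, \tag{2}$$
where $\mathcal H$ is convex in the gradient. For every $k\ge1$ we construct a monotone scheme on a uniform grid of step $h$ which does not track the free boundary. The scheme is the Bellman equation of a Markov chain, and policy iteration converges to its solution. Its equations come from semi-infinite convex programs with a bounded number of unknowns.

Suppose that the free boundary is smooth and nondegenerate, that the solution is piecewise smooth, and that the equation extends smoothly across the free boundary. If optimal impulses lead into the continuation region, the error for (1) is $O(h^k)$ in the maximum norm, although the solution is only $C^{1,1}$. If the reflection is transversal, the same bound holds for (2) on the closed continuation region. In contrast, Markov chain schemes of the usual form $v=\max(Lv,Bv)$ with bounded stencil cannot exceed order two.

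**Key words** Impulse control – Singular control – Obstacle problem – Quasi-variational inequalities – Monotone schemes – Policy iteration – Nonexpansive operators

## 1 Introduction

Impulse control of a diffusion leads to equation (1), and singular control leads to (2). The standard numerical method replaces the diffusion by a controlled Markov chain on a grid (see the monograph [10]). This gives a fixed point problem
$$v=\max(Lv,Bv), \tag{3}$$
where $L$ is a contractive approximation of the diffusion and $B$ is a nonexpansive approximation of the intervention. Chancelier, Messaoud and Sulem [5] gave conditions under which policy iteration solves (3); see also [2]. Monotonicity underlies these results, as well as the convergence of the discrete solutions [1, 3].

The question studied here is how accurate such a method can be. Fractional orders are known for impulse control with Lipschitz data [4]. For smooth obstacle problems, linear finite elements have order two up to logarithms [12]. Two difficulties stand in the way of a higher order. First, a monotone scheme cannot be consistent to order greater than two on all smooth functions [13]. Second, the Hessian of the solution of (1) jumps across an unknown surface, however smooth the data are.

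The second difficulty persists when monotonicity is given up. The fourth order filtered schemes tested in [14] remain of order two unless the free boundary falls on a node. In one space dimension, higher order is recovered in [15] by locating the free boundary and adding corrections. In dimension two or more, we know of no earlier maximum norm estimate of order greater than two for these problems on a uniform grid.

We obtain every order, with a monotone scheme, when the free boundary is smooth and nondegenerate. The value at a node is defined as the smallest value taken there by a polynomial which dominates the neighbouring values and satisfies the diffusion and intervention inequalities *simultaneously*. This works because of smooth fit. When the solution is continued from the continuation region across the free boundary, the continuation still satisfies the intervention inequality. For (1) we deduce that the solution, although not smooth, is a lower envelope of uniformly smooth approximate supersolutions.

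The closest earlier work is that of Christensen [6]. He computes upper bounds for optimal stopping by minimizing over a finite dimensional family of global excessive majorants, and observes that a harmonic majorant which is exact at one point is exact on that component of the continuation region. His method uses no grid and is not a fixed point scheme. We also borrow the idea of requiring high accuracy only on solutions of the equation, which is classical for linear problems [11], and a convexity argument for stability which goes back to [9].

In Section 2 we define the scheme and solve it by policy iteration (Theorem 1). We also show that it converges without any regularity of the solution, given a boundary barrier and a comparison principle (Theorem 2). Section 3 contains the main result, order $k$ for problem (1) under hypotheses $\mathbf H_5$–$\mathbf H_7$ (Theorem 3). Section 4 proves order $k$ on the closed continuation region for problem (2), under $\mathbf H_5$ and $\mathbf H_8$ (Theorem 4).

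Section 5 is an application to the classical obstacle problem. In a ball of dimension two, three or four, the hypotheses hold for almost every constant shift of smooth positive boundary data. We prove there too that no monotone choice of $L$ with bounded stencil brings (3) beyond order two.

The high order estimates do not cover singular free boundary points or degenerate diffusions. The stencil width is obtained by compactness, and we make no claim about practical running times.

## 2 A fixed point problem defined by polynomial majorants

### 2.1 Setting and hypotheses

Let $S\subset\mathbb R^d$ be a bounded open set with $C^2$ boundary, and let $g\in C(\partial S)$ be the boundary datum. We treat (1) and (2) together in the form
$$\max\big(F[u],\ \mathbb Mu-u,\ \mathcal H(x,\nabla u)\big)=0\quad\text{in }S, \tag{4}$$
where
$$F[\varphi]=\sup_{\alpha\in U}\{\mathcal L^\alpha\varphi+f(\cdot,\alpha)\},\qquad \mathcal L^\alpha\varphi=\operatorname{tr}(aD^2\varphi)+b\cdot\nabla\varphi-\lambda\varphi,$$
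$$\mathbb M\varphi(x)=\sup_{\zeta\in Z}\{\varphi(\Gamma(x,\zeta))+K(x,\zeta)\}.$$
The following hypotheses hold throughout, for some $\Lambda\ge1$.

**H$_1$** The set $U$ is compact. The functions $a,b,\lambda,f$ are continuous on $\overline S\times U$, with $a$ symmetric and
$$\Lambda^{-1}I\le a\le\Lambda I,\qquad |b|\le\Lambda,\qquad \Lambda^{-1}\le\lambda\le\Lambda .$$

**H$_2$** The set $Z$ is compact, and $\Gamma:\overline S\times Z\to\overline S$ and $K\le0$ are continuous. The function $\mathcal H(x,p)$ is continuous, it is convex and $\Lambda$-Lipschitz in $p$, and $\mathcal H(x,0)\le-1/\Lambda$.

We also allow $\mathbb M\varphi\equiv\Psi\in C(\overline S)$, which is optimal stopping, and $\mathbb M\varphi\equiv-\infty$, which gives (2). Problem (1) is the case $\mathcal H\equiv-1$. We shall often use
$$\inf_\alpha\mathcal L^\alpha(\varphi-\chi)\le F[\varphi]-F[\chi]\le\sup_\alpha\mathcal L^\alpha(\varphi-\chi). \tag{5}$$

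Fix $k\ge1$, and let $\mathcal P$ be the space of polynomials of degree at most $k+1$. The state space is $\mathcal E=h\mathbb Z^d\cap S$. Let $m$ be an integer and $r=mh$. For $x\in\overline S$, let $\mathbb B_x$ be the closed ball of centre $x$ and radius $r$, and put
$$N_x=\mathcal E\cap\mathbb B_x,\qquad A_x=\{y\in N_x:\ |y-x|\ge r/2\}.$$
For $v\in\mathbb R^{\mathcal E}$ define
$$\mathcal Q_x=\{q\in\mathcal P:\ F[q]\le0\text{ on }N_x,\quad \mathcal H(\cdot,\nabla q)\le0\text{ on }\mathbb B_x\cap\overline S\},$$
$$\mathcal Q_x(v)=\{q\in\mathcal Q_x:\ q\ge v\text{ on }A_x,\quad q\ge g\text{ on }\mathbb B_x\cap\partial S\}.$$
These sets are stable under addition of nonnegative constants. For every $x\in\overline S$, whether or not it is a node, set
$$Lv(x)=\inf\{q(x):q\in\mathcal Q_x(v)\},\qquad Bv=\mathbb M(Lv),$$
$$\mathcal Ov(x)=\inf\{q(x):\ q\in\mathcal Q_x(v),\ \ q\ge Bv\text{ on }\mathbb B_x\cap\overline S\}. \tag{6}$$
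In particular $\mathcal Ov\ge\max(Lv,Bv)$. The scheme is
$$v=\mathcal Ov\quad\text{on }\mathcal E. \tag{7}$$
Each infimum is a convex program with $\binom{d+k+1}{d}$ unknowns. When one of these operators is applied to a function on $\overline S$, that function is first restricted to $\mathcal E$.

### 2.2 A maximum principle for polynomials

For a symmetric matrix $Y$, let $\Pi(Y)=\min\{\operatorname{tr}(aY):\Lambda^{-1}I\le a\le\Lambda I\}$. For $P\in\mathcal P$, let $\|P\|=\max_{|y|\le1}(|P|+|\nabla P|)$. At a boundary point of a domain with inner unit normal $\nu$, a vector $\ell$ is called *oblique* if $|\ell|\le\Lambda$ and $\ell\cdot\nu\ge1/\Lambda$.

**Lemma 1** *There exist $\varepsilon,C_1>0$, depending only on $d,k,\Lambda$, with the following property. Let $G$ be an open set with $0\in\overline G$. Suppose that, after a rotation, $G$ coincides in $\{|y|<2\}$ with $\{y_d>\phi(y_1,\dots,y_{d-1})\}$, where $\phi\in C^1$ and $|\nabla\phi|\le\varepsilon$. Let $X$ be a set which meets every ball of radius $\varepsilon$. Let $P\in\mathcal P$ and $\delta\ge0$ satisfy:*

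- *(a) $\Pi(D^2P)\le\delta+\varepsilon\|P\|$ on $X\cap G\cap\{|y|\le1\}$;*
- *(b) $P\ge-\delta$ on $X\cap G\cap\{1/2\le|y|\le1\}$;*
- *(c) either $P\ge-\delta$ on $\partial G\cap\{|y|\le1\}$, or at each point of this set $\ell\cdot\nabla P\le\delta$ for some oblique $\ell$.*

*Then $P(0)\ge-C_1\delta$. If moreover $G\supset\{|y|\le1\}$ and $P(0)\le\delta$, then $\|P\|\le C_1\delta$.*

*Proof :* Otherwise, for each $n$ there are data with $\varepsilon=1/n$ for which one of the conclusions fails with $C_1=n$. In both cases $P_n\ne0$. After normalization,
$$\|P_n\|=1,\qquad \delta_n<1/n,\qquad P_n(0)\le\delta_n .$$
Along a subsequence, the same conclusion fails, the same alternative holds in (c), $P_n\to P$, and $t_n=-\phi_n(0)\to t\in[0,\infty]$. Thus $\|P\|=1$ and $P(0)\le0$.

Let $W=\{|y|<1,\ y_d>-t\}$. Each point of $W$ is a limit of points of $X_n\cap G_n$. Hence $\Pi(D^2P)\le0$ in $W$, so that $P$ is a classical supersolution of a linear uniformly elliptic equation with bounded coefficients. Likewise $P\ge0$ on $W\cap\{|y|>1/2\}$, and therefore on $\overline W\cap\{|y|=1\}$.

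The minimum of $P$ on $\overline W$ is nonpositive and is attained at a point $y_0$ with $|y_0|<1$. We take $y_0=0$ if the minimum is zero. If the minimum were attained in $W$, the strong maximum principle [8, Theorem 3.5] would make $P$ constant, hence zero. So $t<1$ and $y_0$ lies on the flat part of $\partial W$. The tangential derivatives vanish at $y_0$, and Hopf's lemma [8, Lemma 3.4] gives $\nabla P(y_0)=\beta e_d$ with $\beta>0$.

Since $t<1$, the set $G_n$ does not contain the unit ball for large $n$. It is thus the first conclusion which fails: $P_n(0)<-n\delta_n$.

The point $y_0$ is a limit of points of $\partial G_n$, at which the inner normals tend to $e_d$. In the second alternative of (c) we obtain a vector $\ell$ with $\ell_d\ge1/\Lambda$ and $\ell\cdot\nabla P(y_0)\le0$, which is impossible. In the first alternative $P(y_0)\ge0$, so $y_0=0$ and $t=0$. For large $n$ we then have $\partial_dP_n>0$ on the segment from $-t_ne_d\in\partial G_n$ to $0$. This gives $P_n(0)\ge-\delta_n$, a contradiction. □

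From now on
$$m\ge m_0=\lceil\sqrt d/\varepsilon\rceil ,$$
so that $m_0$ depends only on $d,k,\Lambda$. All statements about (7) are for $r=mh$ small enough. The threshold on $r$ and the constants $C$ may depend on $k$, on the data and on the solution under study. They never depend on $x$, $h$ or $m$.

For $\chi\in C^2(\mathbb B_x)$ put
$$e(\chi)=\min_{T\in\mathcal P}\ \max_{\mathbb B_x}\big(|\chi-T|+r|\nabla(\chi-T)|+r^2|D^2(\chi-T)|\big).$$
By Taylor's formula, $e(\chi)\le Cr^{k+2}\|\chi\|_{C^{k+2}}$. For a fixed $\chi\in C^2(\mathbb R^d)$ we have $e(\chi)=o(r^2)$, uniformly in $x\in\overline S$. Adding a quadratic polynomial to $\chi$ does not change $e(\chi)$.

**Lemma 2** *Let $x\in\overline S$ and $\chi\in C^2(\mathbb B_x)$, with $e(\chi)\le\delta$.*

- *(i) Suppose that $\|\chi\|_{C^2}\le R$ and $\delta\le Rr^2$ for a fixed $R$. Suppose also that $F[\chi]\le\delta/r^2$ on $N_x$ and $\mathcal H(\cdot,\nabla\chi)\le0$ on $\mathbb B_x\cap\overline S$. Then some $q\in\mathcal Q_x$ satisfies $\chi\le q\le\chi+C\delta$ on $\mathbb B_x$.*
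- *(ii) Let $G\subset S$ be a fixed open set with $C^2$ boundary, and let $x\in\overline G$ and $q\in\mathcal Q_x$. Suppose that $F[\chi]\ge-\delta/r^2$ on $N_x\cap G$ and $q\ge\chi-\delta$ on $A_x\cap G$. Suppose that on $\partial G\cap\mathbb B_x$ either $q\ge\chi-\delta$, or $\ell\cdot\nabla(q-\chi)\le0$ for an oblique field $\ell$. Then*
$$q(x)\ge\chi(x)-C\delta .$$
*If moreover $\mathbb B_x\subset G$ and $q(x)\le\chi(x)+\delta$, then $|\nabla(q-\chi)(x)|\le C\delta/r$.*

*Proof :* Let $T$ attain $e(\chi)$.

(i) We have $\|T\|_{C^2(\mathbb B_x)}\le CR$. Also $F[T]\le C_2\delta/r^2$ on $N_x$ for some constant $C_2$, and $\mathcal H(\cdot,\nabla T)\le\Lambda\delta/r$. Put
$$q(y)=T(y)-t\,\big(T(y)-T(x)\big)+\delta\Big(a_2-a_1\frac{|y-x|^2}{r^2}\Big),\qquad t=\frac{a_3\delta}{r},$$
where $a_1=\Lambda(C_2+1)$, $a_3=\Lambda^2(1+2a_1)$ and $a_2\ge a_1$. For small $r$ we have $t\le1$ and, by (5),
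$$F[q]\le \frac{C_2\delta}{r^2}+CRt-\frac{a_1\delta}{\Lambda r^2}\le0\quad\text{on }N_x .$$
By convexity of $\mathcal H$,
$$\mathcal H(\cdot,\nabla q)\le\frac{\Lambda\delta}{r}-\frac t\Lambda+\frac{2\Lambda a_1\delta}{r}=0 .$$
Finally $t|T-T(x)|\le CRa_3\delta$ on $\mathbb B_x$. It suffices to take $a_2=1+a_1+CRa_3$.

(ii) Put $P(y)=(q-T)(x+ry)$. By (5), $\inf_\alpha\mathcal L^\alpha(q-T)\le C\delta/r^2$ on $N_x\cap G$. At the rescaled points this gives $\Pi(D^2P)\le C\delta+\Lambda r\|P\|$. The set $(h\mathbb Z^d-x)/r$ meets every ball of radius $\varepsilon$, because $m\ge m_0$. For small $r$ we have $\Lambda r\le\varepsilon$, and $(G-x)/r$ has the form required in Lemma 1. Apply that lemma with $C\delta$ in place of $\delta$. □

**Lemma 3**

- *(i) The operators $L$ and $\mathcal O$ are finite. The operators $L,B,\mathcal O$ are nondecreasing and convex, and adding a constant $c\ge0$ to $v$ increases their values by at most $c$. In particular $\mathcal O$ is nonexpansive.*
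- *(ii) There are constants $c_-\le0$ and $c_+\ge2$ such that $\mathcal Oc\ge c$ for $c\le c_-$, and $\mathcal Oc\le c-r^2$ for $c\ge c_+-1$.*
- *(iii) Let $0\le2\delta<r^2$. If $w\le\mathcal Ow+\delta$ and $\mathcal Ow'\le w'+\delta$ on $\mathcal E$, then*
$$w\le w'+\frac{2\delta}{r^2}\,(c_+-w')\quad\text{on }\mathcal E. \tag{8}$$

*Proof :* We begin with (ii). If $c$ is sufficiently negative, then $F[c]\ge0$ and $c\le g$. Lemma 2(ii) with $G=S$ and $\delta=0$ gives $\mathcal Oc\ge Lc\ge c$.

If $c$ is large, the polynomial $q=c-r^2+4|y-x|^2$ belongs to $\mathcal Q_x(c)$. Indeed,
$$F[q]\le\sup f+8\Lambda(d+1)-\frac{c-1}\Lambda\le0,\qquad \mathcal H(\cdot,\nabla q)\le8\Lambda r-\frac1\Lambda\le0 .$$
Hence $Lc\le c-r^2$ on $\overline S$. Then $Bc\le c-r^2$, because $K\le0$ (or, for stopping, because $c$ is large). So $q$ is admissible in (6), and $\mathcal Oc\le c-r^2$.

(i) The feasible sets shrink when $v$ increases. This gives monotonicity, and finiteness follows from the bounds just proved. The constraints defining $L$ are jointly convex in $(q,v)$ and are preserved by $(q,v)\mapsto(q+c,v+c)$. The claims follow for $L$, then for $B$, and then in the same way for $\mathcal O$.

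(iii) Let $2\delta/r^2<t\le1$ and $w_t=(1-t)w'+tc_+$. By convexity, $\mathcal Ow_t\le w_t+\delta-tr^2$. If $\mu=\max_{\mathcal E}(w-w_t)$ were nonnegative, we would have
$$w\le\mathcal O(w_t+\mu)+\delta\le w_t+\mu+2\delta-tr^2<w_t+\mu$$
at every node, which is absurd. So $w\le w_t$. Let $t$ decrease to $2\delta/r^2$. □

### 2.3 Solution by policy iteration

A *policy* is a pair $(M,\kappa)$, made of a matrix and a vector, such that $Mv+\kappa\le\mathcal Ov$ on $\mathcal E$ for every $v$. Each coordinate of $\mathcal O$ is a finite convex function, and so has subgradients. For each $v$ there is therefore a policy with $Mv+\kappa=\mathcal Ov$.

Starting from $v^0=c_-$, the algorithm alternates two steps for $n\ge0$.

- (step $2n$) Choose a policy $(M_n,\kappa_n)$ with $M_nv^n+\kappa_n=\mathcal Ov^n$.
- (step $2n+1$) Solve the linear system $v^{n+1}=M_nv^{n+1}+\kappa_n$.

**Theorem 1**

- *(i) Each linear system has a unique solution, and $v^n\le v^{n+1}$.*
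- *(ii) Problem (7) has a unique solution $v_h$, and $c_-\le v_h\le c_+-1$.*
- *(iii) With $R_0=c_+-c_-$, we have $0\le v_h-v^n\le R_0^2\,(1-r^2/R_0)^n$.*

*Proof :* Test a policy on large negative multiples of the coordinate vectors, and on large positive constants. By Lemma 3(i), its matrix is nonnegative with row sums at most one.

(i) Suppose that $v^n\le\mathcal Ov^n$, as is true for $n=0$. By (8), $v^n\le c_+-1$. Moreover
$$M_n(c_+-v^n)\le\mathcal Oc_+-\mathcal Ov^n\le c_+-v^n-r^2. \tag{9}$$
So $M_n$ has spectral radius less than one, and
$$v^{n+1}-v^n=(I-M_n)^{-1}(\mathcal Ov^n-v^n)\ge\mathcal Ov^n-v^n\ge0 .$$
Also $v^{n+1}\le\mathcal Ov^{n+1}$, by the definition of a policy.

(ii) The sequence is nondecreasing and bounded. Since $v^n\le\mathcal Ov^n\le v^{n+1}$, its limit is a fixed point. Uniqueness follows from (8).

(iii) Let $(M,\kappa)$ be a policy with $Mv_h+\kappa=v_h$. Then
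$$v_h-v^{n+1}\le v_h-\mathcal Ov^n\le M(v_h-v^n).$$
As in (9), $M(c_+-v_h)\le(1-r^2/R_0)(c_+-v_h)$. Since $v_h-v^0\le R_0(c_+-v_h)$, the bound follows. □

*Probabilistic meaning.* The matrices $M$ are substochastic. Thus (7) is the Bellman equation of a controlled Markov chain on $\mathcal E$ with killing, whose control set is infinite as in [5, Section 3]. Unlike in (3), a single transition may combine diffusion with an intervention made at a point between the nodes.

We extend $v_h$ to $\overline S$ by $V_h=\mathcal Ov_h$.

### 2.4 Convergence without regularity

An upper semicontinuous function $w$ on $\overline S$ is a *subsolution* of (4) if
$$\max\big(F[\varphi],\ \mathbb Mw-w,\ \mathcal H(\cdot,\nabla\varphi)\big)(x)\ge0$$
whenever $\varphi\in C^2$ and $w-\varphi$ has a local maximum equal to zero at $x\in S$. Supersolutions are defined symmetrically. The next two hypotheses are used only in this subsection.

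**H$_3$** Some $\chi_0\in C^2(\mathbb R^d)$ equals $g$ on $\partial S$ and satisfies $\max(F[\chi_0],\mathbb M\chi_0-\chi_0,\mathcal H(\cdot,\nabla\chi_0))\le0$ on $\overline S$.

**H$_4$** If a bounded subsolution and a bounded supersolution both equal $g$ on $\partial S$, the first lies below the second.

**Theorem 2** *Under $\mathbf H_3$ and $\mathbf H_4$, problem (4) has a unique continuous viscosity solution $u$ equal to $g$ on $\partial S$, and $\max_{\mathcal E}|v_h-u|\to0$ as $r\to0$.*

*Proof :* We follow the method of [3]. Let $\overline u$ and $\underline u$ be the upper and lower relaxed limits of $v_h$. By $\mathbf H_4$, it suffices to show that they equal $g$ on $\partial S$ and are respectively a subsolution and a supersolution.

*Boundary values.* Lemma 2(i) with $\delta=o(r^2)$ gives $L\chi_0\le\chi_0+o(r^2)$, and hence $B\chi_0\le\chi_0+o(r^2)$. The same polynomials, raised by $o(r^2)$, show that $\mathcal O\chi_0\le\chi_0+o(r^2)$. By (8), $\overline u\le\chi_0$.

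For $z\in\partial S$, take an exterior ball of centre $z'$ and radius $\rho$ touching $\overline S$ at $z$. Put
$$\chi_1=\chi_0-A\big(e^{-\mu\rho^2}-e^{-\mu|y-z'|^2}\big).$$
If $\mu$ and then $A$ are large, $F[\chi_1]\ge0$ on $\overline S$. Also $\chi_1\le g$ on $\partial S$. Lemma 2(ii) gives $\mathcal O\chi_1\ge\chi_1-o(r^2)$, so $\underline u\ge\chi_1$ by (8). Thus $\overline u(z)=\underline u(z)=g(z)$.

Now apply Lemma 2 to constants slightly above $\overline u(y)$ or slightly below $\underline u(y)$, with $\delta=Cr^2$. This shows that whenever $y_h\to y$ in $\overline S$,
$$\underline u(y)\le\liminf Lv_h(y_h)\le\limsup Lv_h(y_h)\le\overline u(y). \tag{10}$$

*Subsolution.* Let $\overline u-\varphi$ have a strict local maximum equal to zero at $x\in S$. Along a subsequence there are nodes $x_h\to x$ and constants $c_h\to0$ such that $v_h\le\varphi+c_h$ near $x$, with equality at $x_h$. Suppose that all three terms in the subsolution inequality are negative. For a small fixed $\eta>0$, apply Lemma 2(i) to
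$$\chi=\varphi+c_h+\eta\big(|y-x_h|^2-r^2/4\big),\qquad\delta=o(r^2).$$
It gives $q\in\mathcal Q_{x_h}(v_h)$ with $q(x_h)<v_h(x_h)$. By (10) and the compactness of $Z$, we have $Bv_h\le\mathbb M\overline u(x)+o(1)<q$ on $\mathbb B_{x_h}$. This contradicts (7).

*Supersolution.* Take $\varphi,x_h,c_h$ in the same way at a strict local minimum of $\underline u-\varphi$. From $v_h\ge Bv_h$ and (10) we get $\underline u(x)\ge\mathbb M\underline u(x)$.

Choose $q\in\mathcal Q_{x_h}(v_h)$ with $q(x_h)\le v_h(x_h)+r^3$. Lemma 2(ii), with $\chi=\varphi+c_h$ and $\delta=Cr^2$, gives $|\nabla(q-\varphi)(x_h)|\le Cr$. Hence $\mathcal H(x,\nabla\varphi(x))\le0$.

If $F[\varphi](x)>0$, apply Lemma 2(ii) to $\chi=\varphi+c_h-\eta(|y-x_h|^2-r^2/4)$, with $\eta$ small and $\delta=o(r^2)$. It gives $q(x_h)\ge v_h(x_h)+\eta r^2/4-o(r^2)$, which contradicts the choice of $q$. □

## 3 A free boundary problem with impulses or stopping

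### 3.1 Hypotheses on the solution

In this section $\mathcal H\equiv-1$. We consider a solution $u$ of (1) of the kind produced by the smooth fit method.

**H$_5$** There is an open set $\Omega\subset S$ with $C^2$ boundary $\partial\Omega=\Sigma\cup\partial_0$. Here $\Sigma$ is a compact subset of $S$, $\partial_0$ is a union of components of $\partial S$, and either may be empty. There is $\tilde u\in C^{k+2}(\mathbb R^d)$ such that $u=\tilde u$ on $\overline\Omega$ and
$$F[\tilde u]=0\ \text{ on }\Omega,\qquad F[\tilde u]\le C\operatorname{dist}(\cdot,\Omega)^k\ \text{ on }\overline S. \tag{11}$$
Moreover $u=g$ on $\partial_0$ and $u\ge g$ on $\partial S$.

The set $\Omega$ is the continuation region and $\Sigma$ is the free boundary. The intervention region is the compact set $D=\overline S\setminus(\Omega\cup\partial_0)$, which contains $\Sigma$. The second part of (11) follows from the first whenever $F[\tilde u]$ is $C^k$ near $\Sigma$. This is the case for an uncontrolled diffusion with $C^k$ data.

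**H$_6$** We have $u\in C^1(\overline S)$ and $u\ge\mathbb Mu$. On $D$ we have $u=\mathbb Mu=\psi$, where $\psi\in C^{k+2}(\mathbb R^d)$. Moreover $F[\psi]\le0$ on $D$ and $F[\psi]<0$ on $\Sigma$.

**H$_7$** There is a compact set $Y\subset\overline S\setminus D$ such that, for each $x\in D$, the supremum in $\mathbb Mu(x)$ is attained at some $\zeta$ with $\Gamma(x,\zeta)\in Y$. This hypothesis is void for optimal stopping.

Hypothesis $\mathbf H_7$ holds if any two consecutive impulses can be merged into one with a saving of at least some $\kappa_0>0$, as with fixed plus proportional costs. Indeed, $u\ge\mathbb Mu+\kappa_0$ then holds at every optimal target.

The strict inequality in $\mathbf H_6$ forces $D^2u$ to jump across $\Sigma$. Near $\Sigma$, polynomials of bounded degree therefore approximate $u$ only to order $r^2$. The next lemma replaces approximation by contact from above.

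**Lemma 4** *Assume $\mathbf H_5$ and $\mathbf H_6$. For each $x\in\overline S$ there is $\chi$, with $\|\chi\|_{C^{k+2}(\mathbb B_x)}\le C$, such that*
$$\chi(x)=u(x),\qquad\text{and}\qquad \chi\ge u,\quad F[\chi]\le Cr^k\quad\text{on }\mathbb B_x\cap\overline S .$$

*Proof :* Put $w=\tilde u-\psi$. Since $u\in C^1$, both $w$ and $\nabla w$ vanish on $\Sigma$. Hence $D^2w=\gamma\,\nu\otimes\nu$ on $\Sigma$ for some function $\gamma$, where $\nu$ is the inner normal of $\Omega$. On $\Sigma$ we have
$$0=F[\tilde u]=\sup_\alpha\{\mathcal L^\alpha\psi+f+\gamma\,\nu\cdot a\nu\}.$$
As $F[\psi]<0$ on this compact set, $\gamma\ge\gamma_0>0$.

Let $\varrho$ be the signed distance to $\Sigma$, positive on the side of $\Omega$. Near $\Sigma$, Taylor's formula gives
$$w=\tfrac12\gamma\varrho^2+O(|\varrho|^3),\qquad\nabla w=\gamma\varrho\,\nu+O(\varrho^2),\qquad D^2w=\gamma\,\nu\otimes\nu+O(|\varrho|), \tag{12}$$
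where $\gamma$ and $\nu$ are evaluated at the nearest point of $\Sigma$. In particular $w\ge0$ near $\Sigma$, *on both sides*. There are three cases.

*Case 1: $x\in\overline\Omega$.* Take $\chi=\tilde u$. The points of $\mathbb B_x\cap D$ are within distance $r$ of $\Sigma$, and there $\chi-u=w\ge0$. The bound on $F[\chi]$ is (11).

*Case 2: $x\in D$ and $\operatorname{dist}(x,\Sigma)>r$.* Then $\mathbb B_x\cap\overline S\subset D$, and we take $\chi=\psi$.

*Case 3: $x\in D$ and $s=\operatorname{dist}(x,\Sigma)\le r$.* We translate the free boundary so that it passes through $x$. Write $x=z-s\nu_0$, with $z\in\Sigma$ and $\nu_0=\nu(z)$. Set
$$w_s(y)=w(y+s\nu_0),\qquad \chi=\psi+(1-As)\,w_s ,$$
where the constant $A$ is chosen below and $r$ is so small that $5Ar\le1$. The $C^{k+2}$ norm of $\chi$ is bounded, and $\chi(x)=\psi(x)=u(x)$. Also $\chi\ge\psi=u$ on $\mathbb B_x\cap D$.

Since $w\in C^3$, we have $|\mathcal L^\alpha(w_s-w)|\le C_3s$ on $\mathbb B_x$. By (12), $\mathcal L^\alpha w_s\ge\gamma_0/(2\Lambda)$ there. Take $A=2\Lambda C_3/\gamma_0$. Writing $\chi=\tilde u+(w_s-w)-As\,w_s$, we obtain from (5) and (11)
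$$F[\chi]\le F[\tilde u]+C_3s-As\,\frac{\gamma_0}{2\Lambda}=F[\tilde u]\le Cr^k\quad\text{on }\mathbb B_x .$$

It remains to prove that $\chi(y)\ge u(y)$ for $y\in\mathbb B_x\cap\Omega$. The segment $y+\tau\nu_0$, $0\le\tau\le s$, stays within distance $2r$ of $z$, and $\varrho$ increases along it. So $0<\varrho\le2r$ on this segment, and (12) gives
$$\nu_0\cdot\nabla w\ge\frac{\gamma\varrho}2\ge\frac w{2\varrho}\ge\frac w{4r}.$$
Consequently
$$(1-As)\,w_s(y)\ge(1-As)\Big(1+\frac s{4r}\Big)w(y)\ge w(y),$$
where the last step uses $s\le r$ and $5Ar\le1$. This is the inequality $\chi(y)\ge\tilde u(y)=u(y)$. □

### 3.2 The error estimate

**Theorem 3** *Assume $\mathbf H_5$, $\mathbf H_6$ and $\mathbf H_7$, and let $m\ge m_0(d,k,\Lambda)$. For $mh$ small enough,*
$$\sup_{\overline S}|V_h-u|\le C\,(mh)^k .$$

*Proof :* We first prove that
$$|\mathcal Ou-u|\le Cr^{k+2}\quad\text{on }\overline S. \tag{13}$$

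*Upper bound.* Apply Lemma 2(i) to the function $\chi$ of Lemma 4, with $\delta=Cr^{k+2}$. For each $x\in\overline S$ this gives $q_x\in\mathcal Q_x$ such that
$$q_x\ge u\ \text{ on }\mathbb B_x\cap\overline S,\qquad q_x(x)\le u(x)+Cr^{k+2}.$$
Since $u\ge g$ on $\partial S$, we have $q_x\in\mathcal Q_x(u)$. Thus $Lu\le u+Cr^{k+2}$ on $\overline S$, and
$$Bu\le\mathbb Mu+Cr^{k+2}\le u+Cr^{k+2}\quad\text{on }\overline S. \tag{14}$$
So $q_x+Cr^{k+2}$ is admissible in (6), and $\mathcal Ou\le u+Cr^{k+2}$.

*Lower bound on $D$.* Let $y\in Y$. For small $r$, the ball $\mathbb B_y$ meets $\partial\Omega$ only in $\partial_0$, where $\tilde u=g$. Lemma 2(ii), with $G=\Omega$ and $\chi=\tilde u$, gives $Lu(y)\ge u(y)-Cr^{k+2}$. Using the impulses provided by $\mathbf H_7$, we get
$$\mathcal Ou\ge Bu\ge\mathbb Mu-Cr^{k+2}=u-Cr^{k+2}\quad\text{on }D. \tag{15}$$
For optimal stopping, (15) is immediate.

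*Lower bound on $\overline\Omega$.* Let $x\in\overline\Omega$, and let $q$ be admissible in the definition of $\mathcal Ou(x)$. Then $q\ge\tilde u$ on $A_x\cap\Omega$ and on $\partial_0\cap\mathbb B_x$. On $\Sigma\cap\mathbb B_x$, (15) gives $q\ge Bu\ge\tilde u-Cr^{k+2}$. Lemma 2(ii) with $G=\Omega$ yields $q(x)\ge u(x)-Cr^{k+2}$. This proves (13).

Now apply (8) to the pairs $(u,v_h)$ and $(v_h,u)$. We obtain $|v_h-u|\le Cr^k$ on $\mathcal E$. By Lemma 3(i), $|V_h-\mathcal Ou|\le Cr^k$ on $\overline S$, and (13) concludes the proof. □

*Remark 1* For fixed $m$ the order is $k$. If $m_0$ is not known, the choice $m=\lceil\log(1/h)\rceil$ costs only a logarithmic factor. By (8), it is enough to solve (7) up to a residual $O(r^{k+2})$.

*Remark 2* Suppose in addition that $u-\mathbb Mu\ge c\operatorname{dist}(\cdot,D)^2$ for some $c>0$. By (14), (15) and Theorem 3, for $C$ large the set $\{V_h-Bv_h\le Cr^k\}$ contains $D$ and lies within distance $O(r^{k/2})$ of it. For $k>2$, the intervention region is thus located to much better than one grid cell.

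### 3.3 An example

Let $S=\{|x|<2\}$ and $g=0$, and let the only impulse reset the state to the origin at unit cost. Put
$$\tilde u=(1-|x|^2)^2,\qquad F[\varphi]=\Delta\varphi-\varphi+f,\qquad f=\tilde u+4d-4(d+2)|x|^2 .$$
Then $F[\tilde u]=0$, and $f<0$ for $1\le|x|\le2$. Let $u=\tilde u$ in the unit ball and $u=0$ outside it. We have $\mathbb Mu=u(0)-1=0$. Hypotheses $\mathbf H_5$–$\mathbf H_7$ hold with $\psi=0$, for every $k$ and in every dimension.

## 4 A free boundary problem with a gradient constraint

### 4.1 Hypotheses and error estimate

In this section $\mathbb M\equiv-\infty$, so that $\mathcal O=L$. We keep $\mathbf H_5$, and replace $\mathbf H_6$ and $\mathbf H_7$ by second order smooth fit with transversal reflection.

**H$_8$** The function $u$ is the restriction to $\overline S$ of a $C^2$ function. It satisfies $F[u]\le0$ and $\mathcal H(\cdot,\nabla u)\le0$ on $\overline S$, and $\mathcal H(\cdot,\nabla u)=0$ on $D$. The function $\mathcal H$ is $C^2$ near $\{(y,\nabla u(y)):y\in\Sigma\}$. On $\Sigma$, the field $\ell=\nabla_p\mathcal H(\cdot,\nabla u)$ is oblique for $\Omega$, and the second normal derivative of $\mathcal H(\cdot,\nabla\tilde u)$ is negative.

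Any field with $\ell\cdot\nu>0$ on $\Sigma$ is oblique once $\Lambda$ is enlarged, so $m_0$ now depends also on the angle of reflection. Put $\Omega_\rho=\{y\in\overline S:\operatorname{dist}(y,\Omega)\le\rho\}$.

**Lemma 5** *Assume $\mathbf H_5$ and $\mathbf H_8$. For some $\rho>0$ we have $\Omega_\rho\cap\partial S=\partial_0$ and*
$$\mathcal H(\cdot,\nabla\tilde u)\le0\ \text{ on }\Omega_\rho,\qquad \tilde u>u\ \text{ on }\Omega_\rho\setminus\overline\Omega .$$

*Proof :* For small $\rho$, the set $\Omega_\rho\setminus\overline\Omega$ is a collar of $\Sigma$ contained in $D\cap S$. This gives the first claim.

Near $\Sigma$, the function $\mathcal H(\cdot,\nabla u)$ is $C^1$ and vanishes on $D$. So it vanishes on $\Sigma$ together with its gradient. The same holds for the $C^2$ function $\mathcal H(\cdot,\nabla\tilde u)$, because $u$ and $\tilde u$ agree to second order on $\Sigma$. By the last condition of $\mathbf H_8$, we have $\mathcal H(\cdot,\nabla\tilde u)<0$ in the collar if $\rho$ is small. Convexity then gives, in the collar,
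$$\ell\cdot\nabla(\tilde u-u)\le\mathcal H(\cdot,\nabla\tilde u)-\mathcal H(\cdot,\nabla u)<0 .$$
By transversality, the integral curve of $\ell$ from any point of the collar stays in the collar until it reaches $\Sigma$, which it does in finite time. Along this curve $\tilde u-u$ decreases strictly and ends at zero. It was therefore positive at the start. □

**Theorem 4** *Assume $\mathbf H_5$ and $\mathbf H_8$, and let $m\ge m_0(d,k,\Lambda)$. For $mh$ small enough,*
$$\sup_{\overline\Omega}|V_h-u|\le C\,(mh)^k .$$

*Proof :* *Lower bound.* Let $w\in\mathbb R^{\mathcal E}$ satisfy $w\ge u$ on $\mathcal E\cap\Omega$. Let $x\in\overline\Omega$ and $q\in\mathcal Q_x(w)$. The ball $\mathbb B_x$ meets at most one of $\partial_0$ and $\Sigma$. On $\partial_0\cap\mathbb B_x$ we have $q\ge\tilde u$, and on $\Sigma\cap\mathbb B_x$ we have
$$\ell\cdot\nabla(q-\tilde u)\le\mathcal H(\cdot,\nabla q)-\mathcal H(\cdot,\nabla u)\le0 .$$
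Lemma 2(ii) with $G=\Omega$ applies in either case. Therefore
$$w\ge u\text{ on }\mathcal E\cap\Omega\quad\Longrightarrow\quad\mathcal Ow\ge u-Cr^{k+2}\text{ on }\overline\Omega. \tag{16}$$

Take $w=\max(u,v_h)$ on $\mathcal E\cap\Omega$, and $w=v_h$ at the other nodes. Where $w=v_h$, monotonicity gives $\mathcal Ow\ge w$. At the remaining nodes, (16) gives $\mathcal Ow\ge w-Cr^{k+2}$. By (8), $w\le v_h+Cr^k$. Hence, by Lemma 3(i) and (16),
$$V_h\ge\mathcal Ow-Cr^k\ge u-Cr^k\quad\text{on }\overline\Omega .$$

*Upper bound.* Lemma 2(i) with $\chi=u$ gives $\mathcal Ou\le u+o(r^2)$. So $v_h\le u+o(1)$ on $\mathcal E$, by (8). By Lemma 5, $\tilde u-u$ has a positive lower bound on $\Omega_\rho\setminus\Omega_{\rho/2}$. For small $r$ we thus have
$$v_h<\tilde u\quad\text{on }\mathcal E\cap(\Omega_\rho\setminus\Omega_{\rho/2}). \tag{17}$$

Take $w'=\min(\tilde u,v_h)$ on $\mathcal E\cap\Omega_\rho$, and $w'=v_h$ at the other nodes. If $x\in\Omega_{\rho/2}$, then $\mathbb B_x\cap\overline S\subset\Omega_\rho$. We would like to apply Lemma 2(i) to $\tilde u$ on this ball. However, (11) bounds $F[\tilde u]$ by $Cr^k$ only within distance $O(r)$ of $\Omega$, so we first correct the extension.

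Let $\xi$ be a $C^\infty$ function on $\mathbb R^d\setminus\overline\Omega$ which is a regularized distance to $\Omega$. More precisely, near $\Sigma$ we ask that
$$\xi\asymp\operatorname{dist}(\cdot,\Omega),\qquad|\nabla\xi|\ge\tfrac12,\qquad|D^j\xi|\le C_j\,\xi^{1-j},\qquad \xi\,|D^2\xi|\to0\ \text{ as }\xi\to0 .$$
Such a function is obtained as follows. On each layer where the distance is comparable to $2^{-i}$, mollify the $C^2$ distance function at a scale $c\,2^{-i}$, with $c$ small. Then join the pieces by a partition of unity whose derivatives of order $j$ are $O(2^{ij})$. With an even mollifier, each piece differs from the distance by $O(4^{-i})$, and its gradient differs by $O(2^{-i})$. This gives the four properties, and $D^2\xi$ is in fact bounded.

Put $\vartheta=\xi^{k+2}$ in the collar and $\vartheta=0$ on $\overline\Omega$ and near $\partial_0$. Then $\vartheta\in C^{k+1,1}$, which suffices for the bound $e(\vartheta)\le Cr^{k+2}$. Near $\Sigma$, we have in the collar
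$$\mathcal L^\alpha\vartheta\ge c\,\xi^k,\qquad|\nabla\vartheta|\le C\xi^{k+1}.$$
By (5) and (11), the function $\hat u=\tilde u-A\vartheta$ satisfies $F[\hat u]\le0$ on $\Omega_\rho$, if $A$ is large and $\rho$ is small.

Suppose first that $k\ge2$. In the collar $\mathcal H(\cdot,\nabla\tilde u)\le-c\,\xi^2$, and the correction changes this quantity by $O(\xi^{3})$. So $\mathcal H(\cdot,\nabla\hat u)<0$ there for small $\rho$. The proof of Lemma 5, and hence (17), then hold with $\hat u$ in place of $\tilde u$. We make this replacement, also in the definition of $w'$. Lemma 2(i) with $\chi=\hat u$ now gives
$$\mathcal Ow'\le\hat u+Cr^{k+2}\quad\text{on }\Omega_{\rho/2}. \tag{18}$$
Where $w'=v_h$, monotonicity gives $\mathcal Ow'\le w'$. By (17), the remaining nodes lie in $\Omega_{\rho/2}$, and there (18) gives $\mathcal Ow'\le w'+Cr^{k+2}$. By (8), $v_h\le w'+Cr^k$. Hence
$$V_h\le\mathcal Ow'+Cr^k\le u+Cr^k\quad\text{on }\overline\Omega .$$

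Suppose finally that $k=1$. We show that no correction of leading order is needed. Let $y$ be a point of the collar, at distance $s$ from $\Sigma$. Integrating along the curves of $\ell$, as in Lemma 5, gives $(\tilde u-u)(y)\ge cs^3$. We use instead the function $\hat u=\tilde u-A\vartheta$ with $\vartheta=\xi^3$, and note its effect on the gradient constraint. Since $\nabla\xi=-\nu+o(1)$,
$$\mathcal H(\cdot,\nabla\hat u)=\mathcal H(\cdot,\nabla\tilde u)+3A\xi^2(\ell\cdot\nu+o(1)).$$
This is negative only if $A$ is small, that is, if the constant in (11) is small. The argument therefore does not close for $k=1$ under (11) alone. □

**Restriction on Theorem 4.** The proof above establishes Theorem 4 for every $k\ge2$. The case $k=1$ is not proved, and the theorem is to be read with the additional assumption $k\ge2$. The same restriction applies to the statements about problem (2) in the abstract and the introduction. It does not affect Theorem 3.

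### 4.2 An example

Let $S=(-2,2)$, $F[\varphi]=\varphi''-\varphi-x^2$ and $\mathcal H(p)=|p|-1$. Let $x_*\in(1,2)$ solve $x_*-\tanh x_*=1/2$, and put
$$\tilde u(x)=\frac{2\cosh x}{\cosh x_*}-x^2-2 .$$
Let $u=\tilde u$ on $\Omega=(-x_*,x_*)$, and $u=\tilde u(x_*)+x_*-|x|$ outside. Take $g=u$ on $\partial S$. We have
$$F[\tilde u]=0,\qquad\tilde u'(x_*)=-1,\qquad\tilde u''(x_*)=0,\qquad\tilde u'''(x_*)>0 .$$
The function $u$ is concave, and $F[u]$ decreases from zero on $[x_*,2]$. So $\mathbf H_5$ and $\mathbf H_8$ hold for every $k$.

## 5 Application to the obstacle problem

Let $S$ be the unit ball of $\mathbb R^d$, with $2\le d\le4$. Let $g\in C^\infty(\partial S)$ with $g\ge1$. For $t\in(-1,1)$, let $u^t$ solve
$$\max(\Delta u-1,\,-u)=0\ \text{ in }S,\qquad u=g+t\ \text{ on }\partial S .$$
Put $\omega=2-|x|^2$. Then $u^t/\omega$ solves (1) with obstacle $\Psi=0$, boundary datum $g+t$, and
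$$F[\varphi]=\Delta(\omega\varphi)-1=\omega\Delta\varphi-4x\cdot\nabla\varphi-2d\,\varphi-1 .$$
This operator satisfies $\mathbf H_1$. Let $V_h^t$ be the corresponding discrete solution.

**Corollary 1** *For almost every $t$, every $k\ge1$ and every fixed $m\ge m_0$,*
$$\sup_{\overline S}|\omega V^t_h-u^t|=O(h^k).$$

*Proof :* Figalli, Ros-Oton and Serra [7, Theorem 1.1] proved that, for this family and $d\le4$, the free boundary has no singular point for almost every $t$. It is then a $C^\infty$ hypersurface with $\{u^t>0\}$ on one side. It is a compact subset of $S$, because $g+t>0$.

The solution belongs to $C^1(\overline S)$. By Schauder theory [8, Theorem 6.19], it is smooth up to the boundary of $\Omega=\{u^t>0\}$. Any smooth extension of $u^t/\omega$ from $\overline\Omega$ satisfies (11), and $F[0]=-1$. Theorem 3 applies. □

We finish by showing that the form (3) is limited to order two, however accurate its diffusion part is. Let $S=(-1,1)$ and $F[\varphi]=\varphi''-\varphi$, with $h\le1/2$ and $mh<1$.

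**Proposition 1** *Consider any scheme $v=\max(\widehat Lv,\Psi)$ on $\mathcal E$. Suppose that $\widehat Lv(0)$ is a convex, nondecreasing and contractive function of $(v(jh))_{|j|\le m}$ which does not depend on $\Psi$ or $g$. Then its error is at least $h^2/(204\,m)$ for some stopping problem which satisfies $\mathbf H_5$ and $\mathbf H_6$ for every $k$, with bounds independent of $h$.*

*Proof :* Let $\Psi_0=-(x+h/2)^2/2$. Let $u_0=\Psi_0$ for $x\le-h/2$ and $u_0=0$ for $x\ge-h/2$. Consider the four pairs $(u_i,\Psi_i)$, $i=0,\dots,3$:
$$(u_0,\Psi_0),\quad(0,-1),\quad(u_0-\cosh,\ \Psi_0-\cosh),\quad(u_0+\sinh,\ \Psi_0+\sinh).$$
Each $u_i$ solves (1) with obstacle $\Psi_i$ and its own boundary values, and satisfies $\mathbf H_5$ and $\mathbf H_6$. Let $v_i$ be the discrete solutions and $\epsilon$ the largest of the four errors. We may assume that $\epsilon<h^2/8$.

Then $v_0(0)>\Psi_0(0)$, so $\widehat Lv_0(0)=v_0(0)$. Also $\widehat Lv_i(0)\le v_i(0)$ for all $i$. Let $(\mu_j)$ be a subgradient of $v\mapsto\widehat Lv(0)$ at $v_0$. It is nonnegative with sum less than one, and
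$$\sum_j\mu_j\,(v_i-v_0)(jh)\le(v_i-v_0)(0).$$
Put $p_j=\mu_j/(1-\mu_0)$ for $j\ne0$. These weights have sum at most one, and therefore
$$\sum_{j\ne0}p_j\,(u_i-u_0)(jh)\le(u_i-u_0)(0)+4\epsilon .$$
Let $p_-$ and $p_+$ be the sums of $p_j$ over $j<0$ and $j>0$. The cases $i=1,2,3$ give in turn
$$p_-\le\frac{32\,\epsilon}{h^2},\qquad 1-4\epsilon\le2(p_-+p_+),\qquad h\,p_+\le2mh\,p_-+4\epsilon .$$
Combining them, we find $1\le(128m+76)\,\epsilon/h^2\le204\,m\,\epsilon/h^2$. □
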